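# A Short Proof of the Asymptotic Normality of K-Fold Cross Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorem 3.1 of (Li, 2023) states that, for fixed K, the K-fold cross validation error is asymptotically normal around the expected out-of-sample error. Two counterexamples show that the statement is false as printed, because its assumptions do not control the centering. We give a half-page proof of the corrected theorem, for parametric and nonparametric estimators together and with the original asymptotic variance. The proof uses Chebyshev's inequality, dominated convergence and the classical central limit theorem. Under the original assumptions alone, it yields a linear expansion with an explicit centering term. One further condition gives the original conclusion. For estimators that do not depend on the order of the data, this condition is necessary for the expansion asserted in the original proof. Under mild extra conditions, it is necessary for the normal limit itself.

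## 1. Introduction

This paper revisits the main result of (Li, 2023). Let $\hat{\mathcal L}_n^{CV}$ be the K-fold cross validation error of an asymptotically linear estimator, and let $EPE_{OUT,n}$ be the expected loss of that estimator on a new observation. The result asserts that, as $n\to\infty$ with K fixed,

$$\sqrt n\left(\hat{\mathcal L}_n^{CV}-EPE_{OUT,n}\right)\xrightarrow{d}N(0,\sigma^2). \tag{1}$$

The published proof substitutes the linear representation of the estimator into the loss and expands the square. It then analyzes four two-sample U-statistics, using Hoeffding decompositions and bounds for degenerate kernels.

We replace this with one elementary fact: given the training sample, a validation average is an average of i.i.d. terms. We apply it to the estimation error trimmed at 1 and, for $\sqrt n$-consistent estimators, to the linear part of that error. Trimming supplies the moments we need. The square is never expanded, and no U-statistic theory or stability bound is used.

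The printed statement cannot be proved verbatim, because it fails in both of its rate regimes. We therefore prove an expansion under its assumptions alone, and then identify exactly what is missing from them. The missing condition concerns a single fitted model and does not involve cross validation. We also verify it from ordinary moment bounds.

Section 2 discusses earlier proofs, Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. Proofs are in the appendix, where Section A.1 is the entire proof of the main theorem. Throughout, $\tilde\xi=(\tilde x,\tilde y)$ is a new draw from the data distribution $P$. We write $Pf$ for the integral of $f(\tilde\xi)$ over $\tilde\xi$ alone, so $Pf$ is random when $f$ depends on the data. The symbol $\mathbb E$ averages over everything, and $X_n\simeq Y_n$ means $X_n-Y_n=o_p(n^{-1/2})$.

## 2. Literature Review

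Conditioning on the training sample is a standard device, and we claim no credit for it. It underlies the central limit theorems of (Dudoit & van der Laan, 2005) and (Bayle, Bayle, Janson, & Mackey, 2020), as well as the analysis of cross-fitting in (Chernozhukov et al., 2018). The two arguments closest to ours are Theorem 3 of (Bayle et al., 2020) and Proposition 1 of (Wager, 2020). The first centers at the random average risk of the K fitted models, as does the recent expansion of (Xu, Zheng, & Yang, 2026). The second treats squared error loss and estimators that converge to the true conditional mean at a nonparametric rate.

Neither argument produces the contribution of the training sample to $\sigma^2$. To reach it from (Bayle et al., 2020), one would have to verify convergence of a conditional variance and then expand the risk of the fitted model separately. Both steps require integrals of the estimation error, which the assumptions of (Li, 2023) do not control. Our choice of functions avoids these integrals and obtains the training contribution from the conditioning step itself. For nonparametric estimators, our expansion is the standard argument with trimming added.

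Results with a nonrandom centering and a training contribution have generally used heavier tools. (Austern & Zhou, 2025) apply Stein's method under first and second order stability conditions, and (Kissel & Lei, 2022) and (Lei, 2025) develop the stability approach further. (O'Connell & Speiser, 2026) work with the full Hoeffding decomposition of the cross validation error. These papers center at the expected error for the size of a training fold rather than for size $n$. The effect of parameter estimation on the variance of an estimated prediction error appears earlier in (West, 1996) and (Tian, Cai, Goetghebeur, & Wei, 2007). We are not aware of an earlier correction to (Li, 2023).

## 3. Theoretical Properties of the Cross Validation Error

Let $\xi_i=(x_i,y_i)$, $i=1,\dots,n$, be i.i.d. with law $P$. Fix $K\ge2$ and split the indices into folds $I_1,\dots,I_K$ of size $n_v=n/K$. Put $n_t=n-n_v$, and denote the full-sample, validation and training averages by

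$$\mathbb P_nf=\frac1n\sum_{i=1}^nf(\xi_i),\qquad V_kf=\frac1{n_v}\sum_{i\in I_k}f(\xi_i),\qquad T_kf=\frac1{n_t}\sum_{j\notin I_k}f(\xi_j).$$

Since (1) concerns one estimator at a time, we omit the model index $M$. The estimator is $\hat s$ when fitted to all the data and $\hat s^{(-k)}$ when fitted without fold $k$. Any independent randomization it uses counts as part of its training sample. For a loss $\gamma$,

$$\hat{\mathcal L}_n^{CV}=\frac1K\sum_{k=1}^KV_k\,\gamma(\hat s^{(-k)};\cdot),\qquad EPE_{OUT,n}=\mathbb E\,\gamma(\hat s;\tilde\xi).$$

Let $s^*$ be the nonrandom limit of the estimator, which need not be the true conditional mean, and put $\delta_k=\hat s^{(-k)}-s^*$. The first three assumptions are those of (Li, 2023). As in the proof given there, they are applied to each fitted model at its validation points.

**Assumption 3.1** *$\max_{i\in I_k}|\delta_k(x_i)|=o_p(1)$.*

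**Assumption 3.2** *The loss $\gamma(s;\xi)$ has zero third derivative in the scalar $s(x)$, and its first two derivatives at $s^*$ are square integrable. Equivalently, with $g=\gamma(s^*;\cdot)$,*

$$\gamma(s^*+\delta;\xi)=g(\xi)+a(\xi)\delta(x)+b(\xi)\delta(x)^2,\qquad Pa^2+Pb^2<\infty. \tag{2}$$

For squared error loss, $a=-2(y-s^*(x))$ and $b=1$.

**Assumption 3.3** *There are a rate $\tau_n$ with $\tau_n/n^{1/4}\to\infty$ and a function $\phi$ such that*

$$\delta_k=\ell_k+R_k,\qquad \ell_k(x)=\frac1{n_t}\sum_{j\notin I_k}\phi(\xi_j,x),\qquad \max_{i\in I_k}|R_k(x_i)|=o_p(1/\tau_{n_t}).$$

*With $\psi=\psi(\xi_1,\tilde\xi)=\phi(\xi_1,\tilde x)\,a(\tilde\xi)$, one of the following holds:*

1. *$\tau_n=\sqrt n$, $\mathbb E[\phi(\xi_1,\tilde x)\mid\tilde x]=0$ and $\mathbb E\psi^2<\infty$.*
2. *$\tau_n\ll\sqrt n$, and the variances of $\mathbb E[\psi\mid\xi_1]$ and $\mathbb E[\psi\mid\tilde\xi]$ tend to zero. In this case $\phi$ may depend on the training sample size.*

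As the original statement presupposes, the quantities in it are taken to exist: $Pg^2<\infty$, and $\psi$ and $\gamma(\hat s;\tilde\xi)$ are integrable.

Define $h(\xi_1)=\mathbb E[\psi\mid\xi_1]$ if $\tau_n=\sqrt n$, and $h=0$ if $\tau_n\ll\sqrt n$. Then $Ph=0$, and $Ph^2<\infty$ by Jensen's inequality. The asymptotic variance in (Li, 2023) is

$$\sigma^2=Var[g+h]=\begin{cases}Var[g]&,\ \tau_n\ll\sqrt n\\ Var[g]+Var[h]+2\,Cov[g,h]&,\ \tau_n=\sqrt n.\end{cases}$$

### 3.1 Asymptotic Normality

Let $\bar\delta_k=\delta_k\mathbf 1\{|\delta_k|\le1\}$ be the trimmed estimation error, and define

$$r_k=\begin{cases}P(a\bar\delta_k)+P(b\bar\delta_k^2)&,\ \tau_n\ll\sqrt n\\ P(b\bar\delta_k^2)&,\ \tau_n=\sqrt n.\end{cases}$$

This measures the part of the excess risk of the $k$th fit that $h$ does not describe. It is always finite and depends only on the training sample. The condition missing from (Li, 2023) is the following.

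**Assumption 3.4** *$EPE_{OUT,n}\simeq Pg+r_1$.*

**Theorem 3.1** *Asymptotic Normality: Under Assumptions 3.1–3.3, as $n\to\infty$ with K fixed,*

$$\hat{\mathcal L}_n^{CV}\simeq\mathbb P_n(g+h)+\frac1K\sum_{k=1}^Kr_k. \tag{3}$$

*If Assumption 3.4 also holds, then*

$$\sqrt n\left(\hat{\mathcal L}_n^{CV}-EPE_{OUT,n}\right)=\sqrt n\,(\mathbb P_n-P)(g+h)+o_p(1), \tag{4}$$

*and the normal limit (1) holds.*

**Remark 3.1** *Expansion (4) is the one asserted in Appendix A.1 of (Li, 2023). Being linear, it gives joint normality for any finite set of estimators satisfying the assumptions, and hence the limit of a difference of two cross validation errors. When $\tau_n\ll\sqrt n$, our proof does not use Assumption 3.3.*

### 3.2 Verification of the Centering Condition

In the usual applications $r_1$ is negligible. Assumption 3.4 then reduces to a condition on the numbers $EPE_{OUT,n}$, and that condition is implied by (1) itself. Write $\delta_0=\hat s-s^*=\ell_0+R_0$ for the representation of the full-sample fit.

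**Theorem 3.2** *Primitive Conditions: Let Assumptions 3.1–3.3 hold, together with one of the following:*

- *(a) $\tau_n=\sqrt n$ and $C\equiv\mathbb E\big[|b(\tilde\xi)|\,\phi(\xi_1,\tilde x)^2\big]<\infty$.*
- *(b) $\tau_n\ll\sqrt n$, $\mathbb E[a(\tilde\xi)\mid\tilde x]=0$ and $P(|b|\delta_1^2)\simeq0$.*
- *(c) $\tau_n\ll\sqrt n$, $\mathbb E\psi+P(aR_1)\simeq0$ and $P\big((|a|+|b|)\delta_1^2\big)\simeq0$.*

*Then $r_1\simeq0$ and $\sqrt n(\hat{\mathcal L}_n^{CV}-Pg)\xrightarrow{d}N(0,\sigma^2)$. Moreover, Assumption 3.4 and the limit (1) are each equivalent to*

$$EPE_{OUT,n}=Pg+o(n^{-1/2}). \tag{5}$$

*In case (a), condition (5) holds if $\mathbb EP\big((1+|b|)R_0^2\big)=o(1/n)$. In cases (b) and (c), it holds if the quantities assumed there to be $\simeq0$ are $o(n^{-1/2})$ in $L^1$ for the full-sample fit.*

**Remark 3.2** *The moment in (a) is already used in the proof in (Li, 2023). For squared error loss it reads $\mathbb E\phi^2<\infty$, and (1) then holds as soon as the remainder is $o(n^{-1/2})$ in $L^2$ as well as in probability. For the same loss, case (b) gives (1) for nonparametric estimators of the conditional mean whose root mean squared error is $O(1/\tau_n)$.*

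### 3.3 Necessity of the Centering Condition

For any estimator satisfying Assumptions 3.1–3.3, equation (3) shows that (4) holds exactly when $EPE_{OUT,n}\simeq Pg+K^{-1}\sum_kr_k$. For symmetric estimators, no cancellation among the folds can make this weaker than Assumption 3.4.

**Theorem 3.3** *Necessity: Let Assumptions 3.1–3.3 hold, and let the estimator be a nonrandomized, permutation invariant function of its training observations. Then (4) holds if and only if Assumption 3.4 holds.*

## 4. Counterexamples

We now show that Assumptions 3.1–3.3 do not imply (1). In both examples the covariate is constant, $y_i$ is uniform on $[0,1]$, the loss is squared error, and $\bar y$ is the sample mean. On a training fold, the estimator is given by the same formula with $n_t$ in place of $n$.

### 4.1 Parametric Rate

Let

$$\hat s=\bar y+\mathbf 1\Big\{\min_jy_j\le n^{-5/4}\Big\}.$$

The indicator equals one with probability $p_n\sim n^{-1/4}$, which tends to zero. Hence Assumptions 3.1–3.3 hold with $s^*=1/2$, $\phi(\xi_j,x)=y_j-1/2$ and $\tau_n=\sqrt n$. Theorem 3.2(a) gives $\hat{\mathcal L}_n^{CV}=Pg+O_p(n^{-1/2})$. However,

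$$EPE_{OUT,n}-Pg=\mathbb E(\hat s-1/2)^2\ge p_n/4.$$

The left side of (1) therefore tends to $-\infty$ in probability, even though the data and the estimator are bounded.

### 4.2 Nonparametric Rate

Let

$$\hat s=n^{-1/3}+n^{1/8}(\bar y-1/2).$$

Take $s^*=0$, $\phi=n^{-1/3}$ and $\tau_n=n^{1/3}$, which is the exact rate of convergence. The remainder is $O(n^{-3/8})=o(1/\tau_n)$ in $L^2$, and $\psi=-2n^{-1/3}\tilde y$ tends to zero uniformly. So Assumptions 3.1–3.3 hold. Since $Pa=-1$ and $b=1$, we have $r_k=-\delta_k+O_p(n^{-2/3})$, and (3) gives

$$\hat{\mathcal L}_n^{CV}=\tfrac13-n_t^{-1/3}-n_t^{1/8}(\bar y-1/2)+O_p(n^{-1/2}).$$

The third term, multiplied by $n^{3/8}$, has a nondegenerate normal limit. Thus $\sqrt n(\hat{\mathcal L}_n^{CV}-c_n)$ is not tight for any constants $c_n$.

**Remark 4.1** *The gap in (Li, 2023) first appears in the second display of its Appendix A.1. There the remainder is taken out of both a validation sum and an expectation as a common factor $o_p(1/\tau_{n_t})$. In the same display, the fit on $n$ observations is replaced inside the expectation by the fit on $n_t$ observations. Neither step follows from the assumptions.*

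## 5. Conclusion

For a fixed number of folds, the linear expansion of the cross validation error follows from a single variance bound, in both rate regimes and under the assumptions of (Li, 2023). Those assumptions do not justify centering at the expected out-of-sample error. Assumption 3.4 does, and Theorems 3.2 and 3.3 give the precise sense in which it cannot be weakened.

## Appendix A. Appendix

### A.1 Proof of Theorem 3.1

Fix a fold $k$ and drop it from the notation. Let $f$ be a function determined by the training sample, with $\mathbb EPf^2<\infty$. Given that sample, $Vf$ is an average of $n_v$ i.i.d. terms with mean $Pf$. Hence $n_v\,\mathbb E(Vf-Pf)^2\le\mathbb EPf^2$, and by Chebyshev's inequality

$$\mathbb EPf^2\to0\quad\Longrightarrow\quad Vf\simeq Pf. \tag{6}$$

Take $f=a\bar\delta$ or $f=b\bar\delta^2$. A validation point is a new draw for this fit, so Assumption 3.1 gives $\bar\delta(\tilde x)\xrightarrow{p}0$. Since $f^2\le a^2+b^2$, dominated convergence gives $\mathbb EPf^2\to0$. Assumption 3.1 also gives $\bar\delta=\delta$ on the whole validation fold with probability tending to one. Therefore

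$$V(a\delta)\simeq P(a\bar\delta),\qquad V(b\delta^2)\simeq P(b\bar\delta^2). \tag{7}$$

When $\tau_n=\sqrt n$, treat the linear term with $f=a\ell$ instead. Given $\tilde\xi$, the value $f(\tilde\xi)$ is the average of the $n_t$ i.i.d. centered variables $\psi(\xi_j,\tilde\xi)$, so $\mathbb EPf^2=\mathbb E\psi^2/n_t\to0$. By the definition of $h$, $Pf=Th$. Also $|V(aR)|\le\max_{i\in I_k}|R(x_i)|\cdot V|a|=o_p(n^{-1/2})\,O_p(1)$. Therefore

$$V(a\delta)\simeq V(a\ell)\simeq Th. \tag{8}$$

In both regimes, (2) now gives

$$V_k\,\gamma(\hat s^{(-k)};\cdot)\simeq V_kg+T_kh+r_k.$$

Averaging over the K folds proves (3), because $K^{-1}\sum_kV_k=K^{-1}\sum_kT_k=\mathbb P_n$.

The $r_k$ are identically distributed, so Assumption 3.4 gives $r_k\simeq EPE_{OUT,n}-Pg$ for every $k$. Substituting in (3) and using $Ph=0$ gives (4). The central limit theorem for the i.i.d. variables $(g+h)(\xi_i)$ gives (1). □

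### A.2 Proof of Theorem 3.2

We first show that $r_1\simeq0$.

In case (a), (7) gives $r_1\simeq V_1(b\delta_1^2)$. The summands of $\ell_1(\tilde x)$ are independent and centered given $\tilde\xi$, so $\mathbb EV_1(|b|\ell_1^2)=C/n_t$. Hence

$$|V_1(b\delta_1^2)|\le2V_1(|b|\ell_1^2)+2\max_{i\in I_1}R_1(x_i)^2\cdot V_1|b|=O_p(1/n).$$

In case (b), $P(a\bar\delta_1)=0$, so $|r_1|\le P(|b|\delta_1^2)\simeq0$.

In case (c), the inequality $|\delta_1-\bar\delta_1|\le\delta_1^2$ gives

$$|r_1-P(a\delta_1)|\le P\big((|a|+|b|)\delta_1^2\big)\simeq0.$$

The variable $P(a\ell_1)$ is an average of $n_t$ independent copies of $\mathbb E[\psi\mid\xi_1]$. It has mean $\mathbb E\psi$ and, by Assumption 3.3, variance $o(1/n)$. Thus $r_1\simeq\mathbb E\psi+P(aR_1)\simeq0$.

In each case, (3) now shows that $Z_n=\sqrt n(\hat{\mathcal L}_n^{CV}-Pg)\xrightarrow{d}N(0,\sigma^2)$. Assumption 3.4 becomes (5), which implies (1). Conversely, (1) says that $Z_n-c_n$ has the same limit as $Z_n$, where $c_n=\sqrt n(EPE_{OUT,n}-Pg)$. Tightness makes $c_n$ bounded, and every subsequential limit $c$ satisfies $N(-c,\sigma^2)=N(0,\sigma^2)$. So $c_n\to0$, which is (5).

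For the last claims, (2) gives

$$EPE_{OUT,n}-Pg=\mathbb EP(a\delta_0+b\delta_0^2).$$

In case (a), $\mathbb EP(a\ell_0)=0$, so the absolute value of the right side is at most

$$\big(Pa^2\cdot\mathbb EPR_0^2\big)^{1/2}+\frac{2C}{n}+2\,\mathbb EP(|b|R_0^2)=o(n^{-1/2}).$$

In cases (b) and (c), $\mathbb EP(|b|\delta_0^2)=o(n^{-1/2})$, and $a\delta_0$ is then integrable by (2). Its mean is zero in case (b), and is $\mathbb E\psi+\mathbb EP(aR_0)=o(n^{-1/2})$ in case (c). □

### A.3 Proof of Theorem 3.3

Sufficiency is part of Theorem 3.1. For necessity, suppose that (4) holds and put $u_k=\sqrt n\,(Pg+r_k-EPE_{OUT,n})$. Comparing (3) and (4) gives $\sum_{k=1}^Ku_k\xrightarrow{p}0$.

Draw $2K-1$ independent blocks, each of $n_v$ i.i.d. observations from $P$. For each set $S$ of $K-1$ blocks, define $u_S$ like $u_1$, with those blocks as the training sample. By permutation invariance, for every set $A$ of $K$ blocks, $\sum_{S\subset A}u_S$ has the same law as $\sum_ku_k$. It therefore tends to zero in probability. We claim that

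$$\sum_{|A|=K}\Big(\sum_{S\subset A}u_S\Big)^2=\sum_Su_S^2+\sum_{|B|=K-2}\Big(\sum_{S\supset B}u_S\Big)^2.$$

Each square $u_S^2$ occurs $K$ times on the left and $1+(K-1)$ times on the right. For $S\ne S'$, the term $2u_Su_{S'}$ occurs once on each side if $|S\cap S'|=K-2$, and on neither side otherwise. This proves the identity. It is the familiar relation between the up and down operators on subsets (Stanley, 2013, Chapter 4), which yields a case of the rank theorem of (Gottlieb, 1966).

The left side has a fixed number of terms and so tends to zero in probability. All terms on the right are nonnegative, so each $u_S\xrightarrow{p}0$. Since $u_S$ has the law of $u_1$, Assumption 3.4 holds. □
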